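\documentclass[3p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Surveillance by a Differential Drive Robot in a Corridor:\\
The Exact Exponent of the Escape Time at Equal Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Differential Drive Robot (DDR) with half-axle $b$ tries to keep an Omnidirectional Agent (OA) within distance $R$, and the OA tries to get farther away as early as it can. Saavedra and Ruiz studied this game in the open plane for a faster OA, and proposed extending it to environments with obstacles. We prove matching lower and upper bounds for a straight corridor of half-width $W$, when the players start aligned on its center line at distance $d<R$. At equal speeds the OA can escape if and only if $W^2+d^2>R^2$. In that case, as $b\to0$ with the other lengths fixed, the optimal escape time is $\exp((2I+o(1))/b)$, and the number of straight segments needed to escape is $\exp((I+o(1))/b)$, where $I>0$ is given in closed form. In the open plane both quantities are at most polynomial in $R/b$. In the same limit, a faster OA gains a constant factor over straight flight only if its speed margin is exponentially small in $1/b$, and we determine the best factor. We also find the exponent of the speed deficit at which a slower OA stops being able to escape. All bounds come from explicit strategies.
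\end{abstract}

\end{frontmatter}

\section{Introduction}

A wheeled robot that escorts or watches a moving agent must keep it within the range of a sensor. For a Differential Drive Robot (DDR), steering and driving draw on the same wheel speeds, so every turn costs distance. An Omnidirectional Agent (OA) turns for free, and it can use this to get away sooner than its speed alone would allow.

Saavedra and Ruiz \cite{SR} formulate the conflict as a zero-sum game whose payoff is the time at which a faster OA leaves the DDR's detection disc. Their main finding is that running radially away, although it always wins, need not be the quickest escape. They construct better strategies out of a few straight lines and arcs, and they close by asking for strategies in environments with obstacles.

We ask how much can be gained over radial flight, and with how simple a path, once obstacles are present. We take two parallel walls. They hide nothing, and they leave the OA an unlimited distance to run. Even so, they change the answer. In the open plane an OA with no speed advantage escapes in time $O(R^3/b^2)$, where $R$ is the detection radius and $b\le R$ is half the DDR's axle. Starting from the center line of a fixed corridor, it needs a time exponential in $1/b$ and exponentially many straight segments. It does escape in the end, provided that the corridor is wider than the detection disc. We compute both exponents exactly in the limit $b\to0$. We then deduce how much a faster OA can improve on straight flight in that limit.

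\subsection{Previous Work}

Surveillance games with a circular detection region and the escape time as payoff are classical; see Lewin and Breakwell \cite{LB}. The game between a DDR and an OA was studied by Ruiz \cite{R22} for a slower OA and in \cite{SR} for a faster one. Both papers apply Isaacs' method in the open plane. We keep their dynamics and payoff, but our proofs do not rely on their solutions.

Murrieta-Cid et al.\ \cite{MC} found the speed surplus that a DDR needs to track an OA at a constant distance, and \cite{RMM} allows the distance to vary. That surplus is the effect the OA exploits below. More recently, Ruiz \cite{R26} solved a game with a conic sensor, in which some optimal moves of the OA are aimed at a wheel. Rubio and Ruiz \cite{RR} found the value for two omnidirectional pursuers with sensing discs. None of these games has obstacles.

Walls appear in the capture game between a DDR and an OA in a bounded convex environment \cite{RI}, and in patrolling problems where a guard must stop an intruder from passing along a corridor \cite{Bo}. The objectives there differ from ours. We know of no earlier bounds for the game of \cite{SR} in a corridor.

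The closest work in mechanism is that of Rote \cite{Rote}. There a fugitive gains distance of order $t^{1/3}$ on an equally fast omnidirectional pursuer that knows its position only approximately. Klein and Suri \cite{KS} treat relative errors and obstacles. In those games the evader collects small gains by choosing repeatedly between two nearby directions, and our OA does the same. Our pursuer, however, has perfect information, and the walls force the directions to range over exponentially different scales.

We borrow three standard tools. The DDR's strategy is a form of extremal aiming at a convex set \cite{KrS}. The OA's strategy is obtained from a random one by the method of conditional expectations, which goes back to Erd\H{o}s and Selfridge \cite{ES}, and it is analyzed by a change of measure.

\subsection{Main contributions}

For players that start aligned on the center line of a corridor, we prove the following.
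\begin{enumerate}[itemsep=0pt]
\item At equal speeds, and for every $b$, we find the exact width above which the OA can escape.
\item Above that width, as $b\to0$, we find the exact exponential rates of the escape time and of the number of straight segments needed.
\item In the same limit, we determine the best improvement over straight flight for a faster OA, and the exponent of the critical speed deficit for a slower one.
\end{enumerate}

\section{Problem definition}

Time is scaled so that the maximum wheel speed is $1$. The DDR has pose $(x_r,y_r,\theta)$ and wheel velocities $v\pm b\omega$. The OA has position $E=(x_a,y_a)$. With measurable controls, the motion equations are
\begin{equation}\label{eq:motion}
\dot x_r=v\cos\theta,\quad \dot y_r=v\sin\theta,\quad \dot\theta=\omega,\quad |v|+b|\omega|\le1;
\qquad \dot E=w,\quad |w|\le\rho .
\end{equation}
Our $\rho$ and $R$ are the $\rho_v$ and $r_d$ of \cite{SR}. The players are treated as points, so collisions are not modeled. Both must stay in the corridor $|y|\le W$, where $W>0$. We write
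\[
X=x_a-x_r,\qquad Y=y_a-y_r,\qquad t_f=\inf\{t\ge0: X^2+Y^2>R^2\}.
\]
The DDR starts at the origin with $\theta=0$, and the OA starts at $(d,0)$ with $0\le d<R$. Let
\[
h=\sqrt{R^2-d^2}
\]
be the half-width of the detection disc at the OA's initial position.

A strategy of the OA is \emph{sampled}. At a locally finite sequence of times of its choice, the OA observes the state and, using its observations so far, commits to its motion until the next such time. A strategy of the DDR is a nonanticipative map from controls of the OA to controls of the DDR. By induction on the sampling times, two such strategies determine one play.

The \emph{escape time} $T$ is the infimum, over strategies of the OA, of the supremum of $t_f$ over controls of the DDR. Each lower bound below comes from one DDR strategy that works against all motions of the OA. Each upper bound comes from an OA strategy that works against all motions of the DDR. Hence the results also hold if the DDR announces its strategy first.

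Finally, $N$ is the least integer such that some strategy of the OA is sure to reach $X^2+Y^2>R^2$ along a path of at most $N$ straight segments. A segment is traversed in one direction, at any admissible speed.

For $\rho>1$, \emph{straight flight} is the control $w=(\rho,0)$. It guarantees
\begin{equation}\label{eq:straight}
T\le\frac{R-d}{\rho-1},
\end{equation}
which is the time of radial flight along the DDR's heading axis in \cite{SR}.

\section{Overview of the solution}

For $0\le H<W$ define
\begin{equation}\label{eq:I}
I(H)=\max_{\alpha\ge0}\ \sinh\alpha\,\bigl[W-(W-H)\cosh\alpha\bigr].
\end{equation}
The derivative in $\alpha$ is $W\cosh\alpha-(W-H)\cosh2\alpha$, and $\cosh\alpha/\cosh2\alpha$ decreases from $1$ to $0$. So the maximizer $\alpha(H)$ is unique, and at $\alpha=\alpha(H)$ we have
\begin{equation}\label{eq:param}
\frac{\cosh\alpha}{\cosh2\alpha}=1-\frac HW,
\qquad
I(H)=W\,\frac{\sinh^3\alpha}{\cosh2\alpha}.
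\end{equation}
In particular, $I$ is a continuous increasing bijection from $[0,W)$ onto $[0,\infty)$.

All limits below are taken as $b\to0$ with $W$, $R$ and $d$ fixed. In the notation of \cite{SR}, this is $\rho_d\to0$.

\begin{theorem}[Equal speeds]\label{thm:equal}
Let $\rho=1$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For every $b>0$, $T$ is finite if and only if $W>h$.
\item If $W>h$, then $b\log T\to2I(h)$ and $b\log N\to I(h)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Unequal speeds]\label{thm:unequal}
Let $W>h$, and write $\log^+=\max\{\log,0\}$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\rho=\rho(b)>1$ and $b\log^+\frac1{\rho-1}\to2I(H)$ for some $H\in[0,h)$, then
\[
(\rho-1)\,T\to\sqrt{R^2-H^2}-d .
\]
\item If $\rho=\rho(b)>1$ and $\liminf b\log\frac1{\rho-1}\ge2I(h)$, then $b\log T\to2I(h)$.
\item The critical speed ratio $\rho_c=\inf\{\rho>0:T<\infty\}$ is less than $1$ for every $b$, and $b\log\frac1{1-\rho_c}\to2I(h)$.
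\end{enumerate}
\end{theorem}

The case $H=0$ of Theorem~\ref{thm:unequal}(a) covers every margin $\rho-1$ that is at least a fixed power of $b$. For such margins, no strategy improves on Eq.~\eqref{eq:straight} by more than a factor $1+o(1)$. In the open plane, by Proposition~\ref{prop:plane} below, straight flight is beaten by an unbounded factor as soon as $\rho-1=o(b^2)$.

Informally, the exponential arises as follows. The DDR follows an image of the OA whose distance from the center line has been shrunk by a constant factor. When the OA travels at a small angle $\varphi$ to the walls, the image is slower by an amount of order $\varphi^2$, and this pays for steering. Each doubling of the range of angles handled in this way uses a width of order $b$ of the detection disc. Only angles below about $\eta=\exp(-I(h)/b)$ remain, and at those angles the DDR loses ground at a rate of order $\eta^2$.

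The OA answers by leaving the center line at an angle of about $\eta$ and increasing the angle geometrically. The DDR must either let it reach the side of the disc or give up a distance of about $\eta$. One attempt lasts about $1/\eta$, and about $1/\eta$ attempts suffice.

\section{Motion strategies}

Throughout this section $\alpha>0$ is a parameter, and
\[
C=\cosh\alpha,\qquad S=\sinh\alpha,\qquad q=e^{\alpha},\qquad \mu=C/\cosh2\alpha .
\]

\subsection{The open plane}

The following elementary bound is used only for comparison.

\begin{proposition}\label{prop:plane}
Without walls, and for $\rho\ge1$, we have $T\le 2(R+b)^3/(3b^2)$. Moreover, $N$ is bounded by a polynomial in $R/b$.
\end{proposition}

\begin{proof}
Let $D\ge b$ be the distance from the OA to the farther wheel. Every $\tau$ time units, the OA takes the unit vector $u$ that points from that wheel to itself and sets $w=u$. The component of $u$ along the axle has absolute value at least $b/D$. So its component along the heading has absolute value at most $1-b^2/(2D^2)$.

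The wheel moves along the heading with speed at most $1$, and the heading turns by at most $\tau/b$ in one step. Hence $D$ grows by at least $\tau\bigl(b^2/(2D^2)-\tau/b\bigr)$. By convexity, $D^3$ grows by at least $3\tau\bigl(b^2/2-(R+b)^2\tau/b\bigr)$ as long as $D\le R+b$. Once $D>R+b$, the OA has escaped. Letting $\tau\to0$ gives the first claim, and $\tau=b^3/(4(R+b)^2)$ gives the second.
\end{proof}

\subsection{The DDR's strategy}

\begin{proposition}\label{prop:ddr}
Let $0<\eta\le1$, $\ell=2\pi Cb$ and $\zeta=C^2S\eta$. The DDR has a strategy such that, against every motion of the OA in the corridor with speed at most $1$, we have $|y_r|\le W/C$ and
\begin{equation}\label{eq:box}
\begin{split}
|X-d|&\le\frac{\pi b}{2S}+4\ell+\Delta(t),\\
|Y|&\le\Bigl(1-\frac1C\Bigr)W+\frac{b}{SC}\Bigl(1+\log\frac1\eta\Bigr)+4\ell+\Delta(t)
\end{split}
\end{equation}
at all times $t$. Here $\Delta\ge0$ satisfies:
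\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Delta(t)\le\zeta^2t/2$;
\item $\Delta(t)\le\pi C^2b\eta k$ if the OA's path up to time $t$ consists of $k$ segments;
\item $\Delta\equiv0$ if the OA's speed never exceeds $(1+\zeta^2)^{-1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Coordinates.} Put $z=(z_1,z_2)=(X-d,\ y_a-Cy_r)$. Then $z(0)=0$ and
\begin{equation}\label{eq:z}
\dot z=w-v\,(\cos\theta,\,C\sin\theta),\qquad Y=(1-1/C)\,y_a+z_2/C .
\end{equation}
Let $\nu=(\cos\varphi,\sin\varphi)$ and $\nu^\perp=(-\sin\varphi,\cos\varphi)$. Let $K$ be the convex body centered at the origin whose boundary $\gamma$ satisfies
\[
\gamma'(\varphi)=a(\varphi)\,\nu^\perp,\qquad a(\varphi)=\frac{b}{S\max\{|\sin\varphi|,\eta\}} .
\]
The radius of curvature $a$ is even and $\pi$-periodic, so the curve closes and $K$ is symmetric about both axes. The half-extents of $K$ along the two axes are
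\begin{equation}\label{eq:extent}
\int_0^{\pi/2}a\sin\varphi\,d\varphi\le\frac{\pi b}{2S},
\qquad
\int_0^{\pi/2}a\cos\varphi\,d\varphi=\frac bS\Bigl(1+\log\frac1\eta\Bigr).
\end{equation}
Let $r=\operatorname{dist}(z,K)$. Each $z\notin K$ can be written uniquely as $\gamma(\varphi)+r\nu$, with $\varphi$ taken modulo $2\pi$, and $\nu$ is a locally Lipschitz function of $z$.

Define the desired heading $\Theta(\varphi)$ by
\[
(\cos\Theta,\,C\sin\Theta)=M\nu,\qquad M=(\cos^2\varphi+C^{-2}\sin^2\varphi)^{-1/2}\in[1,C].
\]
Direct computation gives
\begin{equation}\label{eq:M}
\Theta'=M^2/C,\qquad M^2-1=(MS/C)^2\sin^2\varphi .
\end{equation}

\emph{The strategy.} For $z\notin K$ put
\[
\Omega=\frac{M^2\,(w\cdot\nu^\perp)}{C\,(a+r)} .
\]
For $r\ge\ell$ we have $b|\Omega|\le bC/\ell<1/2$. Let $\chi(r)$ be $0$ for $r\le3\ell$, $1$ for $r\ge4\ell$, and linear in between. Define $v$ and $z$ by
\begin{equation}\label{eq:ode}
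v=\chi(r)\,(1-b|\Omega|),\qquad \dot z=w-vM\nu,\qquad z(0)=0,
\end{equation}
with $v=0$ and $\dot z=w$ in $K$. The right-hand side is bounded, locally Lipschitz in $z$ and measurable in $t$. So there is a unique solution, and it depends nonanticipatively on $w$. Where $r>0$, it satisfies
\begin{equation}\label{eq:polar}
\dot r=w\cdot\nu-vM,\qquad \dot\varphi=\frac{w\cdot\nu^\perp}{a+r},\qquad \frac{d}{dt}\Theta(\varphi)=\Omega .
\end{equation}

Steering is initially off. It is switched on when $r$ reaches $2\ell$, and off again when $r$ falls to $\ell$. While it is off, $\omega=0$. While it is on, the DDR uses $\omega=\Omega\pm1/(2b)$, with the sign that reduces the heading error, until $\theta=\Theta(\varphi)$ modulo $2\pi$. From then on it uses $\omega=\Omega$.

Alignment takes at most $2\pi b\le\ell$ time units, and $|\dot r|\le1$ when $r\le3\ell$. Thus the switches are at least $\ell$ apart in time, and the DDR is aligned whenever $r>3\ell$. In particular, $v=0$ whenever it is not aligned. It follows that $|v|+b|\omega|\le1$, and that the solution of Eq.~\eqref{eq:ode} is the true motion in Eq.~\eqref{eq:z}.

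We have $v\ge0$ and $C\dot y_r=vM\sin\varphi$, and $\sin\varphi$ has the sign of $z_2=y_a-Cy_r$. So $Cy_r$ moves only toward $y_a$, which gives $|y_r|\le W/C$. Eqs.~\eqref{eq:z} and \eqref{eq:extent} give Eq.~\eqref{eq:box} with $\Delta=\max\{r-4\ell,0\}$.

\emph{The bounds on $\Delta$.} Suppose that $r\ge4\ell$, and put $A=bM^3/(C(a+r))$. Then
\begin{equation}\label{eq:rdot}
\dot r=w\cdot\nu-M+bM|\Omega|
=w\cdot\nu+A\,|w\cdot\nu^\perp|-M
\le|w|\sqrt{1+A^2}-M .
\end{equation}
If $|\sin\varphi|\ge\eta$, then Eq.~\eqref{eq:M} gives
\[
\frac{bM^2}{S|\sin\varphi|}=a+\frac{bSM^2|\sin\varphi|}{C^2}\le a+bS\le a+r .
\]
Hence $A\le MS|\sin\varphi|/C=\sqrt{M^2-1}$, and $\dot r\le0$. If $|\sin\varphi|<\eta$, then $A\le bC^2/a=\zeta$, so $\dot r\le|w|\sqrt{1+\zeta^2}-1$. This proves (i) and (iii).

Since $w\cdot\nu\le1\le M$, Eq.~\eqref{eq:rdot} also gives $\dot r\le bM|\Omega|\le bC^2|\dot\varphi|$. Consider the time interval since $r$ was last at most $4\ell$. On a segment with direction $\psi$ we have $\dot\varphi=|w|\sin(\psi-\varphi)/(a+r)$. So $\varphi$ is monotone and does not cross $\psi$ modulo $\pi$. It therefore sweeps an arc of length at most $\pi$ once. The part of this arc where $|\sin\varphi|<\eta$ has length at most $2\arcsin\eta\le\pi\eta$, and $r$ increases only there. Summing over the segments proves (ii).
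\end{proof}

For $0<H<W$, the strategy \emph{tuned to $H$} is the one with $\alpha=\alpha(H)$ and $\eta=\exp(-I(H)/b)$. By Eq.~\eqref{eq:I}, $(1-1/C)W+I(H)/(SC)=H$. So there is a constant $c>0$, depending only on $H/W$, such that
\begin{equation}\label{eq:tuned}
|X-d|\le cb+\Delta,\qquad |Y|\le H+cb+\Delta,\qquad \Delta\le c\eta^2t .
\end{equation}
We take $c$ large enough that also $\Delta\le cb\eta k$ after $k$ segments, and $\Delta\equiv0$ against speeds at most $1-c\eta^2$.

\subsection{The OA's strategy}

\begin{proposition}\label{prop:oa}
Let $0<H<W$ and $\delta>0$. Suppose that the OA is on the center line and that the DDR has any pose with $X=X_0\ge0$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For every $b>0$, the OA has a strategy of unit speed that reaches a state with
\begin{equation}\label{eq:goal}
X>R,\qquad\text{or}\qquad |Y|>H\ \text{ and }\ X\ge X_0-\delta .
\end{equation}
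Its duration and its number of segments have finite bounds that do not depend on the DDR's pose or control.
\item For every $\varepsilon>0$ and all sufficiently small $b$, these bounds can be taken to be $\exp((2I(H)+\varepsilon)/b)$ and $\exp((I(H)+\varepsilon)/b)$, respectively.
\end{enumerate}
\end{proposition}

The proof occupies the rest of this section. It uses parameters
\[
0<\beta<1,\qquad 0<p\le\frac1{2\cosh2\alpha},\qquad
0<s_-\le s_0\le s_+:=\min\Bigl\{\frac{1-\beta}{C},\frac{\delta}{2W}\Bigr\},
\]
which are chosen at the end, together with $\alpha$. Put
\[
\lambda=\frac{2\beta bp}{S},\qquad n=\lfloor W/\lambda\rfloor,\qquad
G(\theta)=\sin\theta\cos\theta,\qquad \Phi=X+\beta b\,|G(\theta)| .
\]
The quantity $\Phi$ is the OA's lead plus a credit for the DDR's heading error. We have $X\le\Phi\le X+b/2$ and $|G'|\le1$. If the OA moves with velocity $(\sqrt{1-s^2},\pm s)$, then Eq.~\eqref{eq:motion} gives
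\begin{equation}\label{eq:slow}
\dot X\ge-s^2,\qquad \dot\Phi\ge-s^2 .
\end{equation}

\subsubsection{One segment}

For numbers $s$ and $m$, define the following function of the state:
\[
Z(s,m)=X+CsY-\beta b\,m\,G(\theta).
\]

\begin{lemma}\label{lem:segment}
Let $\sigma=\pm1$ and $0<s\le s_+$. Suppose that the OA moves with velocity $(\sqrt{1-s^2},s)$ for time $\lambda/s$. Then, for every control of the DDR,
\[
Z_{\rm end}\bigl(s,(1-2p)\sigma\bigr)-Z_{\rm start}(s,\sigma)\ \ge\ C\lambda s\,(1-q^{-\sigma}/\beta).
\]
\end{lemma}

\begin{proof}
Let $m(t)=\sigma(1-2pst/\lambda)$ and $\xi=-\beta b\dot m=\sigma Ss$. Then $|m|\le1$, $|\xi|\le1-\beta$ and $Cs-\xi=sq^{-\sigma}$. We have
\[
\frac{d}{dt}Z(s,m(t))=\sqrt{1-s^2}+Cs^2-B,
\qquad
B=v(\cos\theta+Cs\sin\theta)+\beta bm\omega\cos2\theta-\xi G .
\]
Because $|v|+b|\omega|\le1$,
\[
B\le\max\bigl\{\,|\cos\theta+Cs\sin\theta|-\xi G,\ \ \beta-\xi G\,\bigr\}.
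\]
The second entry is at most $1$. To bound the first, we may drop the absolute value, since replacing $\theta$ by $\theta+\pi$ does not change $G$. Now
\begin{align*}
\cos\theta+Cs\sin\theta-\xi G
&=\cos\theta+sq^{-\sigma}\sin\theta+\xi\sin\theta\,(1-\cos\theta)\\
&\le1-\beta+\beta\cos\theta+sq^{-\sigma}\sin\theta\\
&\le1-\beta+\sqrt{\beta^2+s^2q^{-2\sigma}}
\ \le\ 1+\frac{s^2q^{-2\sigma}}{2\beta}.
\end{align*}
Also $\sqrt{1-s^2}\ge1-s\ge\beta$, so $\sqrt{1-s^2}=1-s^2/(1+\sqrt{1-s^2})\ge1-s^2/(2\beta)$. Using $1+q^{-2\sigma}=2Cq^{-\sigma}$, we obtain
\[
\frac{d}{dt}Z(s,m(t))\ge Cs^2(1-q^{-\sigma}/\beta).
\]
Integrating over time $\lambda/s$ proves the lemma.
\end{proof}

\subsubsection{One excursion toward a wall}

Give each pair $(s,\sigma)$ two \emph{successors}:
\begin{equation}\label{eq:succ}
\bigl(sq^{-2\sigma},\,-\sigma\bigr)\ \text{ with weight }p,
\qquad
\Bigl(s\,\frac{1-pq^{-2\sigma}}{1-p},\ \sigma\Bigr)\ \text{ with weight }1-p .
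\end{equation}
Their first entries are positive because $pq^2<1$. Their weighted mean is $(s,(1-2p)\sigma)$.

Let $P$ be the law of the chain $(s_j,\sigma_j)$ that has these transition probabilities and starts from $s_0$ and a uniformly random sign $\sigma_0$. Let $Q$ be the law with the same start and the same successors, under which the sign $\sigma$ flips with probability $pq^{-2\sigma}$. By Eq.~\eqref{eq:succ}, the density of $Q$ with respect to $P$ on the first $j$ steps is $s_j/s_0$.

Let $\kappa$ be the first index $j$ such that $j=n$ or $s_j\notin[s_-,s_+]$, and define
\begin{equation}\label{eq:J}
J=\lambda\,\EE_Q\sum_{j<\kappa}\bigl(1-q^{-\sigma_j}/\beta\bigr)\ \le\ W .
\end{equation}
These probabilities only assign numbers to the nodes of a finite tree. The strategy below is deterministic.

\begin{lemma}\label{lem:excursion}
From the center line, the OA has a strategy with the following properties. It follows at most $n$ segments, all toward the same wall, with velocities $(\sqrt{1-s^2},\pm s)$ where $s_-\le s\le s_+$. It stays in the corridor. At the end, either $|Y|>H$ or $\Phi$ has increased by at least $Cs_0(J-H)$.
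\end{lemma}

\begin{proof}
For a history $\sigma_0,\dots,\sigma_j$ with $j\le\kappa$, put
\[
F_j=\EE_P\Bigl[\,C\lambda\sum_{i=j}^{\kappa-1}s_i\bigl(1-q^{-\sigma_i}/\beta\bigr)-CHs_\kappa\ \Bigm|\ \sigma_0,\dots,\sigma_j\Bigr].
\]
The density formula and the identity $\EE_Ps_\kappa=s_0$ show that the mean of $F_0$ over the two initial signs is $Cs_0(J-H)$.

Consider first an excursion toward the upper wall, with a given $\sigma_0$. At its $j$th vertex let $U_j=Z(s_j,\sigma_j)+F_j$, evaluated at the current state. If $j<\kappa$, the OA follows the segment of Lemma~\ref{lem:segment} for $(s_j,\sigma_j)$. It then observes the state and picks a successor that maximizes $U_{j+1}$. The total lateral displacement is at most $n\lambda\le W$.

The function $Z$ is affine in $(s,m)$. So the weighted mean of the two candidates for $U_{j+1}$ is
\[
Z_{\rm end}\bigl(s_j,(1-2p)\sigma_j\bigr)+F_j-C\lambda s_j\bigl(1-q^{-\sigma_j}/\beta\bigr),
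\]
which is at least $U_j$ by Lemma~\ref{lem:segment}. Hence $U_\kappa\ge U_0$. If $|Y|\le H$ at the last vertex, then
\[
U_\kappa=X+Cs_\kappa(Y-H)-\beta b\sigma_\kappa G\le\Phi .
\]
The same holds for an excursion toward the lower wall, with $(Y,\theta)$ replaced by $(-Y,-\theta)$.

It remains to choose the wall. At the initial state, take $\sigma=\pm1$ with $-\sigma G=|G|$. Going up with $\sigma_0=\sigma$ gives $U_0=\Phi+Cs_0Y+F_0(\sigma)$. Going down with $\sigma_0=-\sigma$ gives $U_0=\Phi-Cs_0Y+F_0(-\sigma)$. The mean of these two values is $\Phi+Cs_0(J-H)$, and the OA picks the larger.
\end{proof}

\subsubsection{Repeated excursions}

Suppose that $J>H$, and put $g=s_0(J-H)$. The OA plays rounds of three stages.
\begin{enumerate}[label=\Roman*.,itemsep=0pt]
\item It runs along the center line with velocity $(1,0)$ for time $4b^3/\delta^2$.
\item It makes the excursion of Lemma~\ref{lem:excursion}, and stops if $|Y|>H$ at its end.
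\item It returns to the center line with velocity $(\sqrt{1-s^2},\pm s)$, where $s=g/(2W)\le s_0$.
\end{enumerate}

Let $\Phi_0$ be the value of $\Phi$ at the start of a round. By Eq.~\eqref{eq:slow}, neither $X$ nor $\Phi$ decreases in Stage~I. We claim that $X\ge\Phi_0-\delta/2$ at the end of that stage. This is clear if $b|G|\le\delta/2$ at some moment of it. Otherwise $\dot X\ge1-|\cos\theta|\ge G^2/2\ge\delta^2/(8b^2)$ throughout. Then $X$ grows by at least $b/2$, and it ends at $\Phi_0$ or above.

In Stage~II, $X$ decreases by at most $s_+W\le\delta/2$. So if the OA stops, then $X\ge\Phi_0-\delta$. If it does not stop, then $\Phi$ gains at least $g$ in Stage~II and loses at most $g/2$ in Stage~III.

Every completed round therefore raises $\Phi$ by at least $g/2$. In particular $\Phi_0\ge X_0$ in every round, so stopping in Stage~II achieves Eq.~\eqref{eq:goal}. After more than $(2R+b)/g$ completed rounds we have $X\ge\Phi-b/2>R$. Thus Eq.~\eqref{eq:goal} is achieved with
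\begin{equation}\label{eq:cost}
\begin{split}
\text{time}&\le\Bigl(1+\frac{2R+b}{g}\Bigr)\Bigl(\frac{4b^3}{\delta^2}+\frac W{s_-}+\frac{2W^2}{g}\Bigr),\\
\text{segments}&\le\Bigl(1+\frac{2R+b}{g}\Bigr)(n+2).
\end{split}
\end{equation}

\subsubsection{Choice of the parameters}

Under $Q$, the signs form a two-state Markov chain with stationary distribution $\pi_\sigma=q^{2\sigma}/(2\cosh2\alpha)$ and second eigenvalue $1-2p\cosh2\alpha\in[0,1)$. The mean of $q^{-\sigma}$ is $\mu$ under $\pi$, and it is $C$ under the uniform distribution. Hence
\begin{equation}\label{eq:mix}
\EE_Q\,q^{-\sigma_j}=\mu+(C-\mu)(1-2p\cosh2\alpha)^j .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:oa}]
(a) Take $\beta=1/2$, and take $\alpha$ so large that $\mu(2W+b/S)<W-H$. Choose an admissible $p$ for which $W/\lambda$ is an integer. The ratios $s_j/s_0$ with $j\le n$ take finitely many positive values. So we can choose $s_0$, and then $s_-$, small enough that $\kappa=n$ always. Summing Eq.~\eqref{eq:mix} gives
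\[
J\ge W-\frac{\lambda}{\beta}\Bigl(n\mu+\frac{\mu}{2p}\Bigr)=W-\mu\Bigl(2W+\frac bS\Bigr)>H,
\]
and Eq.~\eqref{eq:cost} applies.

(b) Let $\Gamma$ be the stationary mean of $\log(s_{j+1}/s_j)$ under $Q$. The two kinds of flip have the same stationary probability, so their contributions cancel. Therefore, as $p\to0$,
\[
\Gamma=\sum_{\sigma=\pm1}\pi_\sigma(1-pq^{-2\sigma})\log\frac{1-pq^{-2\sigma}}{1-p}
=p\Bigl(1-\frac1{\cosh2\alpha}\Bigr)+O(p^2)
=\frac{2pS^2}{\cosh2\alpha}+O(p^2).
\]
Put $L=WS\Gamma/(2\beta p)$, which tends to $WS^3/(\beta\cosh2\alpha)$ as $p\to0$. Let $\varepsilon'=\varepsilon/6$. By Eq.~\eqref{eq:param}, we can fix $\alpha$ slightly above $\alpha(H)$, then $\beta$ close to $1$, and then $p$ small, so that
\[
W(1-\mu/\beta)>H,\qquad 0<L<I(H)+\varepsilon' .
\]
These choices, and hence $s_+$, do not depend on $b$. We have $n\Gamma\le L/b$, and $nb$ tends to a positive constant. Set
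\[
s_0=s_+e^{-(L+\varepsilon')/b},\qquad s_-=s_0\,e^{-\varepsilon'/b}.
\]

The law of the sequence $(s_j/s_0)_{j\ge0}$ under $Q$ does not depend on $b$. By the strong law of large numbers for finite Markov chains,
\[
\max_{j\le n}\bigl|\log(s_j/s_0)-j\Gamma\bigr|=o(n)\qquad Q\text{-almost surely}.
\]
When this maximum is at most $\varepsilon'/b$, all $s_j$ with $j\le n$ lie in $[s_-,s_+]$. So $Q(\kappa=n)\to1$.

The summands in Eq.~\eqref{eq:J} are bounded and $n\lambda\to W$. With Eq.~\eqref{eq:mix}, this gives $J\to W(1-\mu/\beta)>H$. Thus $g/s_0$ tends to a positive constant. By Eq.~\eqref{eq:cost}, the time is at most $\exp((2L+3\varepsilon'+o(1))/b)$, and the number of segments is at most $\exp((L+\varepsilon'+o(1))/b)$. For small $b$, both are within the stated bounds.
\end{proof}

\section{Characterization of the escape time based on $W$, $b$ and $\rho$}

\subsection{Equal speeds}

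\begin{proof}[Proof of Theorem~\ref{thm:equal}]
If $W\le h$, the DDR plays $\omega=0$ and $v=\dot x_a$. Then $X=d$ and $|Y|\le W$ forever, so $T=\infty$.

Let $W>h$. Take $H\in(h,W)$, and take $\delta>0$ with $\max\{d-\delta,0\}^2+H^2\ge R^2$. With $X_0=d$, Eq.~\eqref{eq:goal} implies escape. Proposition~\ref{prop:oa}(a) shows that $T<\infty$ for every $b$. Proposition~\ref{prop:oa}(b), with $H\downarrow h$ and $\varepsilon\downarrow0$, gives
\[
\limsup b\log T\le2I(h),\qquad \limsup b\log N\le I(h).
\]

For the lower bounds, take $H\in(0,h)$ and $\delta>0$ with
\begin{equation}\label{eq:delta}
(d+2\delta)^2+(H+2\delta)^2\le R^2 .
\end{equation}
Let the DDR use the strategy tuned to $H$, and let $b$ be so small that $cb\le\delta$. By Eq.~\eqref{eq:tuned}, the OA is within range whenever $\Delta\le\delta$. Hence
\[
T\ge\frac{\delta}{c}\,e^{2I(H)/b},\qquad N\ge\frac{\delta}{cb}\,e^{I(H)/b}.
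\]
Letting $H\uparrow h$ completes the proof.
\end{proof}

\subsection{A faster evader}

For $\rho>1$, the DDR can play a tuned strategy against the \emph{slowed copy}
\[
E'(t)=E(0)+\frac{E(t)-E(0)}{\rho}.
\]
This copy stays in the corridor and has speed at most $1$. The vector $E-E'$ has length at most $(\rho-1)t$, and its $y$-component has absolute value at most $(\rho-1)W$.

\begin{proof}[Proof of Theorem~\ref{thm:unequal}(a)]
Take $H'\in(H,h)$, and let the DDR play the strategy tuned to $H'$ against $E'$. For $t\le R/(\rho-1)$,
\[
\Delta\le\frac{cR}{\rho-1}\,e^{-2I(H')/b},
\]
which tends to $0$ because $I(H')>I(H)$. If $H>0$, then $\rho\to1$. On this time interval the true OA then satisfies $|X|\le d+(\rho-1)t+o(1)$ and $|Y|\le H'+o(1)$. So
\[
\liminf\,(\rho-1)T\ge\sqrt{R^2-H'^2}-d .
\]
If $H=0$, the distance between the players is at most $d+H'+(\rho-1)t+o(1)$, so $\liminf(\rho-1)T\ge R-d-H'$. In both cases, letting $H'\downarrow H$ gives the lower bound.

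For $H=0$, the upper bound is Eq.~\eqref{eq:straight}. For $H>0$, take $H'\in(0,H)$ and $\delta>0$. The OA first uses straight flight for time
\[
\frac{\sqrt{R^2-H'^2}+\delta-d}{\rho-1},
\]
after which $X\ge\sqrt{R^2-H'^2}+\delta$. It then applies Proposition~\ref{prop:oa}(b) with $H'$, $\delta$ and some $\varepsilon<2I(H)-2I(H')$. Eq.~\eqref{eq:goal} now implies escape, and the additional time is $o(1/(\rho-1))$. Let $H'\uparrow H$ and $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unequal}(b)]
The upper bound follows from Theorem~\ref{thm:equal}, since $T$ is nonincreasing in $\rho$. For the lower bound, take $H\in(0,h)$ and $\delta$ as in Eq.~\eqref{eq:delta}, and play the strategy tuned to $H$ against $E'$. For small $b$ we have $\rho-1\le\eta^2$ and $cb+(\rho-1)W\le\delta$. So the OA is within range as long as $(c+1)\eta^2t\le\delta$. This gives $\liminf b\log T\ge2I(H)$, and we let $H\uparrow h$.
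\end{proof}

\subsection{A slower evader}

\begin{proof}[Proof of Theorem~\ref{thm:unequal}(c)]
Let $H\in(0,h)$ and let $b$ be small. If $\rho\le1-c\eta^2$, the strategy tuned to $H$ has $\Delta\equiv0$ and keeps the OA within range forever. Thus $1-\rho_c\le c\,e^{-2I(H)/b}$.

Conversely, take $R'>R$ with $h'=\sqrt{R'^2-d^2}<W$. By Theorem~\ref{thm:equal}, an OA of unit speed has a strategy that takes it beyond distance $R'$ by some finite time $t'$, where $b\log t'\to2I(h')$. An OA of speed $\rho<1$ can run this strategy for an imaginary agent $\widetilde E$, while itself occupying the point
\[
E(0)+\rho\bigl(\widetilde E(t)-E(0)\bigr).
\]
This point lies in the corridor and is within $(1-\rho)t$ of $\widetilde E(t)$. So the real OA escapes if $(1-\rho)t'\le R'-R$. Hence $1-\rho_c\ge\min\{1,(R'-R)/t'\}>0$ for every $b$. Letting $H\uparrow h$ and $R'\downarrow R$ gives the limit.
\end{proof}

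\section{Numerical examples}

The numbers in this section come from evaluating the formulas above; no simulation is involved. We take $d=0$, so that $h=R$.

Eq.~\eqref{eq:param} gives $I(R)\approx0.898R$ for $W=1.5R$, and $I(R)\approx0.590R$ for $W=2R$. At the two extremes,
\[
I(R)\sim\frac{W^2}{4(W-R)}\quad\text{as }W\downarrow R,
\qquad
I(R)\sim\frac{(2R/3)^{3/2}}{\sqrt W}\quad\text{as }W\to\infty .
\]
So the exponent diverges at the critical width, and it decays only slowly as the corridor widens.

The effect is already large for a robot of ordinary size. Let both players have maximum speed $1$\,m/s, and let $b=0.1$\,m and $R=10$\,m. In the open plane, Proposition~\ref{prop:plane} gives an escape time below $7\times10^4$\,s.

Now add walls $30$\,m apart, so that $W=15$\,m. Apply Proposition~\ref{prop:ddr} with $C=5/4$, $S=3/4$ and $\eta=e^{-28}$. While $\Delta\le0.1$\,m, Eq.~\eqref{eq:box} gives $|X|\le3.46$\,m and $|Y|\le9.34$\,m, so the OA is within range. By (i) and (ii), any escape from this DDR takes more than $10^{23}$\,s. If the escape path is polygonal, it has more than $10^{11}$ segments.

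\section{Conclusions and future work}

We studied the game of \cite{SR} between two parallel walls, with both players starting aligned on the center line. At equal speeds the OA wins exactly when $W^2+d^2>R^2$. As $b\to0$, the time and the number of segments it needs grow exponentially, with the exact rates given by Eq.~\eqref{eq:I}. In that limit, a faster OA can beat straight flight by a constant factor only when its speed margin is exponentially small. Bounds on the escape time obtained in the open plane therefore do not carry over even to convex environments.

Three questions remain open. We have not determined the factors of order $\exp(o(1/b))$, or the exact value for a given $b$. We have not treated general initial positions. Finally, the decay of $I$ suggests that the change from exponential to polynomial escape time occurs for widths near $R^3/b^2$. Proving this would require a version of Proposition~\ref{prop:oa} that is uniform in $W$.

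\begin{thebibliography}{99}

\bibitem{SR} R.~Saavedra and U.~Ruiz. A surveillance game between a differential drive robot and an omnidirectional agent: the case of a faster evader. arXiv:2409.08414, 2024.

\bibitem{LB} J.~Lewin and J.~V. Breakwell. The surveillance-evasion game of degree. \emph{Journal of Optimization Theory and Applications}, 16:339--353, 1975.

\bibitem{R22} U.~Ruiz. A game of surveillance between an omnidirectional agent and a differential drive robot. \emph{International Journal of Control}, 95(6):1694--1706, 2022.

\bibitem{MC} R.~Murrieta-Cid, U.~Ruiz, J.~L. Marroquin, J.-P. Laumond, and S.~Hutchinson. Tracking an omnidirectional evader with a differential drive robot. \emph{Autonomous Robots}, 31:345--366, 2011.

\bibitem{RMM} U.~Ruiz, J.~L. Marroquin, and R.~Murrieta-Cid. Tracking an omnidirectional evader with a differential drive robot at a bounded variable distance. \emph{International Journal of Applied Mathematics and Computer Science}, 24(2):371--385, 2014.

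\bibitem{R26} U.~Ruiz. Minimum-time escape from the conic field of view of a differential-drive pursuer. arXiv:2612.40310.

\bibitem{RR} J.~Rubio and U.~Ruiz. Escaping two moving sensing disks: explicit characteristics and the complete value of a two-pursuer detection game. arXiv:2611.35754, 2026.

\bibitem{RI} U.~Ruiz and V.~Isler. Capturing an omnidirectional evader in convex environments using a differential drive robot. arXiv:1508.06333, 2015.

\bibitem{Bo} K.~M. Boergens. Optimal patrol widths in the infinite-corridor barrier-guarding game. arXiv:2611.26140, 2026.

\bibitem{Rote} G.~Rote. Pursuit-evasion with imprecise target location. In \emph{Proceedings of the 14th ACM--SIAM Symposium on Discrete Algorithms}, 2003.

\bibitem{KS} K.~Klein and S.~Suri. Trackability with imprecise localization. arXiv:1312.6573, 2013.

\bibitem{KrS} N.~N. Krasovskii and A.~I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.

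\bibitem{ES} P.~Erd\H{o}s and J.~L. Selfridge. On a combinatorial game. \emph{Journal of Combinatorial Theory, Series A}, 14:298--301, 1973.

\end{thebibliography}

\end{document}
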